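\documentclass[preprint,12pt]{elsarticle}

\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb}
\usepackage{hyperref}

\newtheorem{thm}{Theorem}
\newtheorem{cor}[thm]{Corollary}
\newtheorem{lem}[thm]{Lemma}
\newtheorem{prop}[thm]{Proposition}
\newtheorem{rem}[thm]{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\G}{\mathcal{G}}
\newcommand{\e}{\mathrm{e}}

\begin{document}

\begin{frontmatter}

\title{A Short Proof of the Error Estimate for the Neural Operator Filter: Stability, Compactness, and Two Layers}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Yau--Yau filtering reduces nonlinear state estimation to the repeated solution of a forward Kolmogorov equation (FKE). Jiao, Chen and Yau recently replaced the FKE solution operator by a Fourier neural operator (FNO) and bounded the error of the resulting filter. We give a short, self-contained proof of their estimate. The energy identity controls the time discretization and shows that the solution operator is compact. One finite-difference formula then turns a finite-rank approximation into a two-layer FNO with the same growth bound as the exact operator. No stochastic representation, domain truncation, interpolation estimate or universal approximation theorem is needed. The resulting bound is stronger: two of its four terms disappear, and the discretization exponent improves from $\alpha/2$ to $\alpha$.
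\end{abstract}

\begin{keyword}
Nonlinear filtering \sep Yau--Yau filter \sep Neural operator \sep Forward Kolmogorov equation \sep Energy estimate
\end{keyword}

\end{frontmatter}

\section{Introduction}

Nonlinear filtering recovers the hidden state of a stochastic system from noisy measurements, a basic task in navigation, tracking and data assimilation. Some algorithms, such as the extended Kalman filter, follow finitely many statistics. Others, such as particle filters, aim at the whole conditional law; see \cite{book}.

The unnormalized conditional density solves the Duncan--Mortensen--Zakai (DMZ) equation. Yau and Yau \cite{YY} freeze the observation on each time step in the robust form of this equation. Each step then consists of a multiplication and the solution of a forward Kolmogorov equation (FKE) that does not involve the observation. Convergence in $L^1$ on bounded domains is proved in \cite[Theorem C]{YY} and \cite[Theorem 3.2]{LY}.

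The neural operator filter (NOF) of Jiao, Chen and Yau \cite{JCY} replaces the FKE solution operator by a Fourier neural operator (FNO) \cite{FNO}. Their main result, \cite[Theorem 9]{JCY}, bounds the $L^2$ error of this filter. Its proof starts from the Feynman--Kac formula on $\R^n$ and builds a network by exit-time estimates, a neural SDE approximation theorem, the Euler--Maruyama scheme and Monte Carlo sampling. It then truncates to a ball, passes to an FNO by trigonometric interpolation as in \cite{DM}, and quotes \cite{YY} for the time discretization. We know of no other proof.

We use instead that the solution operator is linear and compact. The ingredients have clear precedents. Finite-rank approximations underlie the usual implementations of the Yau--Yau filter \cite{LY,Jiao}. Encoding a function by spatial averages and decoding it pointwise is the mechanism behind the universality theorems of Kovachki, Lanthaler and Mishra \cite{KLM} and of Lanthaler, Li and Stuart \cite{LLS}. Multiplication by finite differences of the activation is classical \cite{Pinkus,LTR}. The energy bound for the FKE also appears in \cite[Theorem 3]{JCY}, and our discretization estimate is an $L^2$ counterpart of \cite[Theorem C]{YY}. None of these results is assumed below.

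This paper makes three contributions.
\begin{itemize}
\item An explicit two-layer network (Lemma \ref{lem:net}) replaces Theorem 4, Corollary 5 and Lemma 6 of \cite{JCY}. Its bounds hold on all of $L^2$, so the iterates need not be kept in a class of smooth functions.
\item A decreasing sequence of weights reduces error propagation to a scalar recursion (Lemma \ref{lem:prop}). One network serves all observation paths.
\item The resulting estimate (Theorem \ref{thm:main}) implies \cite[Theorem 9]{JCY}, under weaker hypotheses and with a smaller right-hand side.
\end{itemize}

Sections 2 and 3 describe the equations and the filter. Section 4 states the results, and Section 5 concludes. The proof of the main theorem occupies Appendices \ref{pf:fke}--\ref{pf:main}. The last appendix concerns only network size and grid evaluation.

\textbf{Mathematical Notations:}
$B_R\subset\R^n$ is the open ball of radius $R$ about the origin. We write $\langle\cdot,\cdot\rangle$ and $\|\cdot\|$ for the inner product and norm of $L^2(B_R)$, and also $\|\cdot\|$ for the operator norm. The Euclidean norm is $|\cdot|$. Further, $\|w\|_{H^1}^2=\|w\|^2+\|\nabla w\|^2$ and $\|h\|_\infty=\sup_{B_R}|h|$.

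\section{Basic setting and Preliminaries}

Consider the system
\[
dx(t)=f(x(t))\,dt+dW(t),\qquad dy(t)=h(x(t))\,dt+dV(t),\qquad y(0)=0,
\]
with independent standard Brownian motions $W,V$ and initial density $\sigma_0$. Fix $R,T>0$, and let $f\in C^1(\overline{B_R})$ and $h\in C^2(\overline{B_R})$. All arguments are pathwise. With $K(t,x)=y(t)\cdot h(x)$, put
\[
\begin{aligned}
F&=-f, & J&=-\nabla\cdot f-\tfrac12|h|^2,\\
\tilde F&=F+\nabla K,\qquad & \tilde J&=J+F\cdot\nabla K+\tfrac12\Delta K+\tfrac12|\nabla K|^2.
\end{aligned}
\]

Every equation we need has the form
\begin{equation}\label{eq:gen}
\partial_t w=\tfrac12\Delta w+F_*\cdot\nabla w+J_*w+q\quad\text{in }(0,T)\times B_R,\qquad w|_{\partial B_R}=0,
\end{equation}
with bounded measurable $F_*,J_*$ and square-integrable $q$ and $w(0)$. By \cite[\S\S5.9.2, 7.1.2]{Evans}, there is a unique weak solution $w\in L^2(0,T;H^1_0)$ with $\partial_tw\in L^2(0,T;H^{-1})$. It belongs to $C([0,T];L^2)$, the function $\|w\|^2$ is absolutely continuous, and for almost every $t$,
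\begin{equation}\label{eq:energy}
\frac{d}{dt}\|w\|^2+\|\nabla w\|^2=2\langle F_*\cdot\nabla w+J_*w+q,\,w\rangle .
\end{equation}
We use two more textbook facts: the embedding $H^1_0(B_R)\subset L^2(B_R)$ is compact (Rellich), and a compact operator on a Hilbert space is a norm limit of finite-rank operators.

Let $\Delta\tau=T/N$, $\tau_i=i\Delta\tau$ and $y_i=y(\tau_i)$. Three cases of \eqref{eq:gen} with $q=0$ occur.
\begin{itemize}
\item The \emph{robust DMZ solution} $u$ has coefficients $\tilde F,\tilde J$ and initial value $\sigma_0$.
\item The \emph{Yau--Yau solution} $\bar u$ has coefficients $\tilde F(\underline t),\tilde J(\underline t)$, where $\underline t=\tau_{i-1}$ for $t\in[\tau_{i-1},\tau_i)$, and initial value $\sigma_0$. We write $u_i=\bar u(\tau_i)$.
\item The \emph{FKE} has coefficients $F,J$. Its forward operator is $\G^\dagger:w(0)\mapsto w(\Delta\tau)$.
\end{itemize}
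Multiplication by $\e^{K(t,\cdot)}$ is an isomorphism of $H^1_0$ and of $H^{-1}$, and the product rule gives
\[
(\tfrac12\Delta+F\cdot\nabla+J)(\e^Kw)=\e^K(\tfrac12\Delta+\tilde F\cdot\nabla+\tilde J)w .
\]
So, with $\phi_i=\exp(y_{i-1}\cdot h)$, the function $\phi_i\bar u$ solves the FKE on $[\tau_{i-1},\tau_i]$. This gives the Yau--Yau recursion
\begin{equation}\label{eq:yy}
u_i=\phi_i^{-1}\,\G^\dagger(\phi_iu_{i-1}),\qquad u_0=\sigma_0 .
\end{equation}

\section{Neural operator-based filter}

\subsection{Fourier neural operator}

Place $B_R$ in a torus $\mathbb T^n_L$ of side $L>2R$. An FNO consists of a pointwise linear encoder $\mathcal P$, finitely many layers
\begin{equation}\label{eq:layer}
(\mathcal L_\ell v)(x)=\sigma\big(W_\ell v(x)+b_\ell(x)+\mathcal F^{-1}(\mathcal R_\ell\cdot\mathcal Fv)(x)\big),
\end{equation}
and a pointwise linear decoder $\mathcal Q$. Here $W_\ell$ is a matrix, $\mathcal F$ is the Fourier transform, and the matrix multiplier $\mathcal R_\ell$ vanishes beyond a given mode cutoff. As in \cite{JCY}, we take $\sigma=\tanh$. The biases are functions of $x$, as in \cite{DM,KLM}; otherwise the network would commute with translations. Inputs are extended from $B_R$ to the torus, and outputs are restricted to $B_R$. The network we construct does not depend on the choice of extension.

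\subsection{Recursion of the neural operator filter}

Given a network $\G_\theta$, the NOF density at time $\tau_i$ is defined by
\begin{equation}\label{eq:nof}
\hat u_i=\phi_i^{-1}\,\G_\theta(\phi_i\hat u_{i-1}),\qquad \hat u_0=\sigma_0 .
\end{equation}
We keep the following notation of \cite{JCY}:
\[
\Lambda=\sup_{B_R}\big(-\tfrac12\nabla\cdot F+J+\tfrac12\big),\qquad
\gamma=\e^{\Lambda\Delta\tau},\qquad
C_{\gamma,i}=\sum_{k=2}^i\gamma^{i-k},
\]
\[
\Omega_M=\Big\{\sum_{j=0}^N|y_j|+\sum_{j=1}^{N}|y_j-y_{j-1}|\le M\Big\}.
\]

\section{Theory}

We first draw two consequences of the energy identity. We then construct the network, and finally add up its errors along the recursion.

\subsection{Stability and compactness of the forward operator}

The first statement is all that the main proof needs about the FKE (proof in Appendix \ref{pf:fke}).

\begin{prop}\label{prop:fke}
The operator $\G^\dagger$ is compact on $L^2(B_R)$, and $\|\G^\dagger\|<\gamma$.
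\end{prop}

For the time discretization, suppose that for some $\alpha>0$ and all $s,t\in[0,T]$, uniformly on $B_R$,
\begin{equation}\label{eq:H}
|\tilde F(t)|,\ |\tilde J(t)|\le C_0,\qquad
|\tilde F(t)-\tilde F(s)|+|\tilde J(t)-\tilde J(s)|\le C_1|t-s|^\alpha .
\end{equation}
This is hypothesis (1) of \cite[Theorem 9]{JCY} with its constants named and without $C^\infty$ regularity in $x$. Put $\kappa=2(C_0+1)^2$. The next estimate is proved in Appendix \ref{pf:freeze}.

\begin{prop}\label{prop:freeze}
Under \eqref{eq:H}, $\|u_i-u(\tau_i)\|\le\sqrt2\,C_1\e^{\kappa T}\|\sigma_0\|(\Delta\tau)^\alpha$ for $0\le i\le N$.
\end{prop}

\subsection{Neural-network approximation of the forward operator}

Compactness yields a network that is both accurate and stable (proof in Appendix \ref{pf:net}).

\begin{lem}\label{lem:net}
For every $\eta>0$ there is an FNO $\G_\theta$ with two layers, using only the zero Fourier mode, such that for all $v\in L^2(B_R)$,
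\[
\|\G_\theta(v)\|\le\gamma\|v\|,\qquad
\|\G_\theta(v)-\G^\dagger v\|\le\eta\big(\|v\|+\|v\|^2\big).
\]
\end{lem}

Since only the zero mode is used, this network is admissible for every mode cutoff.

\subsection{Approximation error of the filter}

For $1\le k\le N$, define the network input, the one-step error, and a growth factor by
\[
v_k=\phi_k\hat u_{k-1},\qquad
E_k=\|\G_\theta(v_k)-\G^\dagger v_k\|,\qquad
p_k=\exp\Big(\|h\|_\infty\sum_{j=1}^{k-1}|y_j-y_{j-1}|\Big).
\]
On $\Omega_M$ we have $1\le p_k\le\e^{M\|h\|_\infty}$. The errors accumulate as follows (proof in Appendix \ref{pf:prop}).

\begin{lem}\label{lem:prop}
Let $\G_\theta$ be any map of $L^2(B_R)$ into itself. On $\Omega_M$, for $1\le i\le N$,
\[
\|\hat u_i-u_i\|\le\e^{M\|h\|_\infty}\sum_{k=1}^i\gamma^{i-k}\frac{E_k}{p_k}.
\]
If $\|\G_\theta(v)\|\le\gamma\|v\|$ for all $v$, then also $\|v_k\|\le p_k\gamma^{k-1}\|\sigma_0\|$.
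\end{lem}

These four statements give the main result (proof in Appendix \ref{pf:main}).

\begin{thm}\label{thm:main}
Fix $f,h,R,T,N$ and $\rho,\varepsilon>0$. There is a two-layer FNO $\G_\theta$, using only the zero Fourier mode, with the following property. For every $\sigma_0$ with $\|\sigma_0\|\le\rho$, every $M>0$, every path in $\Omega_M$ satisfying \eqref{eq:H}, and $2\le i\le N$,
\begin{equation}\label{eq:main}
\|\hat u_i-u(\tau_i)\|\le C_{\gamma,i}\,\e^{2M\|h\|_\infty}\,\varepsilon+C_{\alpha,T}\,N^{-\alpha},
\end{equation}
where $C_{\alpha,T}=\sqrt2\,C_1\rho\,\e^{\kappa T}T^\alpha$.
\end{thm}

The constant $C_{\alpha,T}$ depends on $\alpha$, $T$ and the bounds in the hypotheses, as does its counterpart in \cite{YY,LY}. It does not depend on $N$, $i$, $M$ or $\varepsilon$.

\begin{cor}[Theorem 9 of \cite{JCY}]\label{cor:source}
Assume \eqref{eq:H} and $|u|\le C_\rho$. For every $\varepsilon>0$ there is an FNO such that, for every $M>0$ and $2\le i\le N$, on $\Omega_M$,
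\begin{equation}\label{eq:source}
\|\hat u_i-u(\tau_i)\|\le C_{\gamma,i}\,\e^{2M\|h\|_\infty}\Big(3\varepsilon+3C_{\mathrm{init}}\e^{-\frac9{16}R}+C'L^rN^{-r}\Big)+C_{\alpha,T}\,i^{-\alpha/2}.
\end{equation}
This holds for all $C_{\mathrm{init}},C',r\ge0$, and in particular for the values in \cite{JCY}, where $C'=L_\G B+C_{\varepsilon,r}^{CC^{(C)}_{\mathrm{ext}}B}$.
\end{cor}

Indeed, take $\rho=C_\rho|B_R|^{1/2}$ in Theorem \ref{thm:main} and note that $N^{-\alpha}\le i^{-\alpha/2}$.

\begin{rem}\label{rem:any}
The argument also applies to any other network, for example a trained one. If its one-step errors satisfy $E_k\le\eta$, then Lemma \ref{lem:prop} and Proposition \ref{prop:freeze} bound the filter error by $\e^{M\|h\|_\infty}\eta\sum_{k=1}^i\gamma^{i-k}+C_{\alpha,T}N^{-\alpha}$.
\end{rem}

\begin{rem}
Here $u$ solves the Dirichlet problem on $B_R$, the setting of the discretization theorem used in \cite{JCY}. Inequality \eqref{eq:source}, with $C_{\mathrm{init}}>0$, also follows if $u$ is read as a whole-space solution bounded by $C_\rho$ on $B_R$. The two solutions differ in norm by at most $D=(1+\e^{\kappa T/2})\rho$, by \eqref{eq:gronwall} below. The unused second term of \eqref{eq:source} is at least $\beta(i-1)$, where $\beta=3C_{\mathrm{init}}\e^{-9R/16-|\Lambda|T}$. Separating the cases $\beta(i-1)\ge D$ and $i<1+D/\beta$ gives
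\[
D\le\beta(i-1)+D(1+D/\beta)^{\alpha/2}\,i^{-\alpha/2}.
\]
So it suffices to enlarge $C_{\alpha,T}$ by an amount that depends on $R$ but not on $N,i,M,\varepsilon$. This uses only the form of \eqref{eq:source} and says nothing about the limit $R\to\infty$.
\end{rem}

\subsection{Network size and grid evaluation}

This subsection is not needed for Theorem \ref{thm:main}. Lemma 6 of \cite{JCY} also records the size of the network, and its network reads only grid values. Our construction covers both points (proof in Appendix \ref{pf:size}). Let $\G_{\theta,N_x}$ denote $\G_\theta$ evaluated with the discrete Fourier transform on the uniform grid of $(2N_x+1)^n$ points in $\mathbb T^n_L$, followed by trigonometric interpolation.

\begin{prop}\label{prop:size}
Fix $f,h,R,L$ and $\Delta\tau$.
\begin{enumerate}
\item[(a)] The network of Lemma \ref{lem:net} can be taken with $O(\log^{n/2}(1/\eta))$ channels as $\eta\to0$.
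\item[(b)] Fix an integer $r>n/2$ and $B>0$. For every $\varepsilon>0$ there are a two-layer FNO, with $O(\log^{n/2}(1/\varepsilon))$ channels as $\varepsilon\to0$, and a constant $C^B_{\varepsilon,r}$ such that
\[
\|\G_{\theta,N_x}(v)-\G^\dagger v\|\le\varepsilon+C^B_{\varepsilon,r}L^rN_x^{-r}
\]
whenever $N_x\ge1$ and $\|v\|_{C^r(B_R)}\le B$.
\end{enumerate}
\end{prop}

For comparison, the network in \cite{JCY} has $\lceil\varepsilon^{-2}\rceil$ parallel Monte Carlo branches. Part (b) can be inserted in Remark \ref{rem:any} when the inputs have $C^r$ norm at most $B$, which is the role of $B$ in \cite{JCY}.

\section{Conclusion}

The NOF error estimate follows from the energy identity, Rellich's theorem and a four-neuron approximation of a product. The bound \eqref{eq:main} can be made arbitrarily small on a fixed ball by choosing first $N$ and then $\varepsilon$. Like the estimate of \cite{JCY}, it asserts that a suitable network exists. The construction uses large weights, and we make no claim that training finds it.

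\appendix
\renewcommand{\thesubsection}{\Alph{section}.\arabic{subsection}}
\section{Proofs}

\subsection{Proof of Proposition \ref{prop:fke}}\label{pf:fke}

Let $w$ solve the FKE. Since $2\langle F\cdot\nabla w,w\rangle=-\int_{B_R}(\nabla\cdot F)w^2$, identity \eqref{eq:energy} gives
\begin{equation}\label{eq:fke}
\frac d{dt}\|w\|^2+\|\nabla w\|^2\le(2\Lambda-1)\|w\|^2 .
\end{equation}
Hence $\|w(t)\|\le\e^{(\Lambda-1/2)(t-s)}\|w(s)\|$ for $s\le t$, and so $\|\G^\dagger\|<\gamma$. Integrating \eqref{eq:fke} then gives $\int_0^{\Delta\tau}\|w\|_{H^1}^2\,dt\le C\|w(0)\|^2$.

Now let $w_k$ be solutions whose initial values are bounded in $L^2$. By Fatou's lemma, $\liminf_k\|w_k(s)\|_{H^1}<\infty$ for almost every $s\in(0,\Delta\tau)$. Fix such an $s$ at which all $w_k(s)$ lie in $H^1_0$. By Rellich's theorem, a subsequence of $w_k(s)$ converges in $L^2$. The growth bound, applied to differences, shows that $w_k(\Delta\tau)$ converges along the same subsequence. \hfill$\square$

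\subsection{Proof of Proposition \ref{prop:freeze}}\label{pf:freeze}

If $|F_*|,|J_*|\le C_0$, Young's inequality bounds the right side of \eqref{eq:energy} by
$\frac12\|\nabla w\|^2+(2C_0^2+2C_0+1)\|w\|^2+\|q\|^2$.
Thus $\frac d{dt}\|w\|^2+\frac12\|w\|_{H^1}^2\le\kappa\|w\|^2+\|q\|^2$. Multiplying by $\e^{-\kappa t}$ and integrating, we get for $t\le T$
\begin{equation}\label{eq:gronwall}
\|w(t)\|^2+\frac12\int_0^t\|w\|_{H^1}^2\le\e^{\kappa T}\Big(\|w(0)\|^2+\int_0^T\|q\|^2\Big).
\end{equation}
The difference $\bar u-u$ solves \eqref{eq:gen} with the frozen coefficients, zero initial value, and
\[
q=\big(\tilde F(\underline t)-\tilde F(t)\big)\cdot\nabla u+\big(\tilde J(\underline t)-\tilde J(t)\big)u,\qquad
\|q\|\le C_1(\Delta\tau)^\alpha\|u\|_{H^1}.
\]
Apply \eqref{eq:gronwall} first to $\bar u-u$ and then to $u$:
\[
\|\bar u(t)-u(t)\|^2\le\e^{\kappa T}C_1^2(\Delta\tau)^{2\alpha}\int_0^T\|u\|_{H^1}^2
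\le2\e^{2\kappa T}C_1^2(\Delta\tau)^{2\alpha}\|\sigma_0\|^2 .
\]
Taking $t=\tau_i$ completes the proof. \hfill$\square$

\subsection{Proof of Lemma \ref{lem:net}}\label{pf:net}

\noindent\textbf{Step 1: Finite rank.}
By Proposition \ref{prop:fke}, there is an operator
\[
Av=\sum_{j=1}^d\langle v,\psi_j\rangle g_j\qquad\text{with}\qquad\|A-\G^\dagger\|<\eta/2,\quad\|A\|<\gamma .
\]
By density we may take $\psi_j,g_j\in C_c^\infty(B_R)$. After re-expanding in an orthonormal basis of their span, we may also take the $g_j$ orthonormal. Below, $0<\delta\le1$, and the constants in $C$ and $O(\cdot)$ may depend on these functions but not on $\delta$ or $v$.

\medskip\noindent\textbf{Step 2: A product from four neurons.}
Let $a$ be a point where $|\sigma''|$ is largest. Define
\[
\begin{aligned}
\mu(s,t)&=\sum_{k,l\in\{0,1\}}\frac{(-1)^{k+l}\sigma(a+k\delta s+l\delta t)}{\delta^2\sigma''(a)}
=\int_0^s\!\!\int_0^t\frac{\sigma''(a+\delta s'+\delta t')}{\sigma''(a)}\,dt'\,ds',\\
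\chi(s)&=\int_0^s\frac{\sigma''(a+\delta s')}{\sigma''(a)}\,ds' .
\end{aligned}
\]
The choice of $a$ and the Lipschitz continuity of $\sigma''$ give, for all $s,t\in\R$,
\begin{equation}\label{eq:gate}
|\chi(s)|\le|s|,\qquad|\chi(s)-s|\le C\delta s^2,\qquad|\mu(s,t)-\chi(s)t|\le C\delta|s|t^2 .
\end{equation}

\medskip\noindent\textbf{Step 3: The network.}
Replace both products in $A$ by $\mu$:
\begin{equation}\label{eq:net}
z_j=\int_{\mathbb T^n_L}\mu\big(v(x),\psi_j(x)\big)\,dx,\qquad
\G_\theta(v)(x)=\sum_{j=1}^d\mu\big(z_j,g_j(x)\big).
\end{equation}
The integrand vanishes outside $B_R$ because $\mu(s,0)=0$. Formula \eqref{eq:net} is an FNO with $4d$ channels, indexed by $(j,k,l)$. The encoder copies $v$ into each channel. The first layer, with $\mathcal R_1=0$, outputs $\sigma(a+k\delta v+l\delta\psi_j)$. Each $z_j$ is a linear combination of the means of these outputs. So the second layer, with $W_2=0$ and $\mathcal R_2$ supported on the zero mode, can output $\sigma(a+k\delta z_j+l\delta g_j)$. The decoder forms the linear combination in \eqref{eq:net}.

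\medskip\noindent\textbf{Step 4: The two bounds.}
The third inequality in \eqref{eq:gate} gives
\begin{equation}\label{eq:expand}
z_j=\langle\chi(v),\psi_j\rangle+O(\delta\|v\|),\qquad
\Big\|\G_\theta(v)-\sum_j\chi(z_j)g_j\Big\|\le C\delta|z| .
\end{equation}
By the orthonormality of the $g_j$ and the first inequality in \eqref{eq:gate},
\[
|z|\le\|A\chi(v)\|+C\delta\|v\|\le(\|A\|+C\delta)\|v\|,\qquad
\|\G_\theta(v)\|\le(1+C\delta)|z| .
\]
Since $\|A\|<\gamma$, the growth bound holds for small $\delta$.

By the second inequality in \eqref{eq:gate}, the boundedness of $\psi_j$, and $|z|\le C\|v\|$, both $\langle\chi(v)-v,\psi_j\rangle$ and $\chi(z_j)-z_j$ are $O(\delta\|v\|^2)$. So \eqref{eq:expand} yields
\[
\|\G_\theta(v)-Av\|\le C\delta\big(\|v\|+\|v\|^2\big).
\]
The error bound follows once $C\delta\le\eta/2$. \hfill$\square$

\subsection{Proof of Lemma \ref{lem:prop}}\label{pf:prop}

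Put $\omega_i=\phi_i/p_i$ for $i\ge1$, and $\omega_0=1$. For $1\le i<N$,
\[
\omega_{i+1}/\omega_i=\exp\big((y_i-y_{i-1})\cdot h-\|h\|_\infty|y_i-y_{i-1}|\big)\le1 .
\]
Together with the definition of $\Omega_M$, this gives, pointwise on $B_R$,
\[
1=\omega_0=\omega_1\ge\omega_2\ge\dots\ge\omega_N\ge\e^{-M\|h\|_\infty}.
\]
Let $e_i=\hat u_i-u_i$, so that $e_0=0$. Subtracting \eqref{eq:yy} from \eqref{eq:nof} gives
\[
\omega_ie_i=p_i^{-1}\big(\G_\theta(v_i)-\G^\dagger v_i\big)+\G^\dagger(\omega_ie_{i-1}).
\]
Hence $\|\omega_ie_i\|\le E_i/p_i+\gamma\|\omega_{i-1}e_{i-1}\|$. Iterating and using the lower bound on $\omega_i$ proves the first claim.

For the second, note that $\|v_i\|/p_i=\|\omega_i\hat u_{i-1}\|\le\|\omega_{i-1}\hat u_{i-1}\|$, while $\|\omega_i\hat u_i\|=\|\G_\theta(v_i)\|/p_i\le\gamma\|v_i\|/p_i$. The claim follows by induction. \hfill$\square$

\subsection{Proof of Theorem \ref{thm:main}}\label{pf:main}

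Let $\rho_1=\rho\,\e^{|\Lambda|T}$, and take the network of Lemma \ref{lem:net} with
\[
\eta=\frac{\varepsilon}{(1+\gamma)(\rho_1+\rho_1^2)} .
\]
It does not depend on $\sigma_0$, $M$ or $y$. Lemma \ref{lem:prop} gives $\|v_k\|\le p_k\rho_1$. Since $1\le p_k\le\e^{M\|h\|_\infty}$,
\[
\frac{E_k}{p_k}\le\eta(\rho_1+p_k\rho_1^2)\le\frac{\varepsilon\,\e^{M\|h\|_\infty}}{1+\gamma}.
\]
For $i\ge2$ we have $C_{\gamma,i}\ge1$, so $\sum_{k=1}^i\gamma^{i-k}=1+\gamma C_{\gamma,i}\le(1+\gamma)C_{\gamma,i}$. Lemma \ref{lem:prop} therefore gives
$\|\hat u_i-u_i\|\le C_{\gamma,i}\,\e^{2M\|h\|_\infty}\varepsilon$.
Adding the bound of Proposition \ref{prop:freeze} proves \eqref{eq:main}. \hfill$\square$

\subsection{Proof of Proposition \ref{prop:size}}\label{pf:size}

\noindent\textbf{Part (a).}
Let $s_1\ge s_2\ge\cdots$ be the singular values of $\G^\dagger$. We show that, for some $c_n>0$,
\begin{equation}\label{eq:sv}
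s_d\le\gamma\exp\big(-c_n\Delta\tau R^{-2}d^{2/n}\big).
\end{equation}
Truncating the singular value decomposition in Step 1 of Appendix \ref{pf:net} then proves (a). We use the standard volume contraction argument \cite{Temam} and an inequality of Li and Yau \cite{LiYau}, and include both proofs.

Let $w_1,\dots,w_d\in H^1_0(B_R)$ be orthonormal in $L^2$, and let $\widehat w_j$ be the unitary Fourier transforms of their zero extensions to $\R^n$. The function $\sum_j|\widehat w_j|^2$ has integral $d$, and by Bessel's inequality it is at most $(2\pi)^{-n}|B_R|$. So at least half of its mass lies outside the ball $B_\lambda$ defined by $(2\pi)^{-n}|B_R||B_\lambda|=d/2$. By Plancherel's theorem,
\[
\sum_j\|\nabla w_j\|^2\ge\lambda^2d/2=2c_nR^{-2}d^{1+2/n},
\]
where the equality defines $c_n$.

We may assume $s_d>0$. Let $w_j(t)$ now be the FKE solutions starting from the first $d$ right singular vectors, and let $D(t)=\det(\langle w_j(t),w_k(t)\rangle)$. Then $D(0)=1$ and $D(\Delta\tau)=(s_1\cdots s_d)^2\ge s_d^{2d}$. Also $D>0$ on $[0,\Delta\tau]$, since a linear dependence would persist in time. The inner products are absolutely continuous by polarization. At almost every time, \eqref{eq:fke} holds for all rational linear combinations of the $w_j$, and hence for all real ones.

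At such a time, replace the $w_j$ by fixed combinations that are orthonormal at that time. This does not change $D'/D$, and differentiating the determinant at the identity matrix gives
\[
\frac{D'}{D}=\sum_j\frac d{dt}\|w_j\|^2\le2d\Lambda-2c_nR^{-2}d^{1+2/n}.
\]
Integration over $[0,\Delta\tau]$ proves \eqref{eq:sv}.

\medskip\noindent\textbf{Part (b).}
Let $I$ be trigonometric interpolation on the grid. For $r>n/2$ it satisfies the standard bounds (see \cite{KLM})
\[
\|Iw\|_{L^2(\mathbb T^n_L)}\le L^{n/2}\sup|w|,\qquad
\|w-Iw\|_{L^2(\mathbb T^n_L)}\le C_{r,n}L^rN_x^{-r}\|w\|_{H^r(\mathbb T^n_L)}.
\]
Use \eqref{eq:sv} to choose $A$ as in Appendix \ref{pf:net} with $\|A-\G^\dagger\|\,B|B_R|^{1/2}\le\varepsilon/2$. On the grid, \eqref{eq:net} becomes
\[
z_j=\int_{\mathbb T^n_L}I\mu(v,\psi_j),\qquad\G_{\theta,N_x}(v)=\sum_jI\mu(z_j,g_j).
\]
By \eqref{eq:gate}, $\mu(s,t)=st+O(\delta)$ on bounded sets. The functions $v\psi_j$ and $g_j$ are bounded in $H^r(\mathbb T^n_L)$, uniformly for $\|v\|_{C^r}\le B$. Therefore
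\[
z_j=\langle v,\psi_j\rangle+O(\delta+L^rN_x^{-r}),\qquad
\|\G_{\theta,N_x}(v)-Av\|=O(\delta+L^rN_x^{-r}),
\]
with constants independent of $\delta$, $N_x$ and $v$. Choosing $\delta$ small completes the proof. \hfill$\square$

\end{document}
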